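# Condorcet Winner Probabilities – Swings with the Size of the Electorate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Condorcet winner beats every rival by a majority. Suppose that voters rank $m$ candidates independently according to one fixed distribution, and let the number of voters run through the odd integers. We ask how often the probability of a Condorcet winner can rise and fall. We show that, for $m\ge4$, the largest number of passages between values arbitrarily close to 1 and values arbitrarily close to 0 is exactly $m-1$. We prove that no distribution makes more than $O(\delta^{-1}m\log^2(m/\delta))$ swings of size $\delta$. We also show that any numbers in $[\varepsilon,1-\varepsilon]$ can be prescribed as the exact probabilities for $3,5,\dots,N$ voters, using $\exp(O(\log N\log(N/\varepsilon)))$ candidates.

## 1 Introduction

Pairwise majority voting need not produce a winner. If three voters have the rank orders $123$, $231$ and $312$, every candidate loses to some other candidate. The usual way to measure this risk is to let $n$ voters draw their rank orders independently from a distribution, called a culture. We write $W(n)$ for the probability that a Condorcet winner exists. Throughout, $n$ is odd, so that ties play no part.

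Niemi and Weisberg [10] related the limit of $W(n)$ to normal orthant probabilities. Krishnamoorthy and Raghavachari [5] derived this limit for an arbitrary culture. They also identified the least value of $W(n)$ over all cultures, which is attained by the cyclic rank orders; see also Sauermann [12]. Caizergues et al. [1] obtained rates of convergence to the limit. When all rank orders are equally likely, Kelly [3] conjectured that $W(n)$ decreases along the odd integers, and Kim and Shin [4] recently proved this.

For a general culture we thus know where the sequence starts, namely $W(1)=1$, how low it can go, and where it ends. This paper concerns what a single culture can do in between. We have not found this question in the literature.

Say that a culture makes $k$ *swings of size* $\delta$ if there are odd $n_0<n_1<\dots<n_k$ such that the differences $W(n_s)-W(n_{s-1})$ alternate in sign and have absolute value at least $\delta$. For $0<\delta<1$, let $\mathrm{Sw}(m,\delta)$ be the supremum of such $k$ over all cultures on $m$ candidates. Each of the $\binom m2$ contests can become predictable at a different electorate size, so one might expect on the order of $m^2$ swings. The true number is much smaller.

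Section 2 studies large electorates uniformly over all cultures. In Section 3 we show that $\mathrm{Sw}(m,\delta)=m-1$ when $m\ge4$ and $\delta$ is close enough to 1, depending on $m$. In Section 4 we control the electorates that are too small for the normal approximation, and deduce that $\mathrm{Sw}(m,\delta)=m^{1+o(1)}$ for every fixed $\delta$. In Section 5 we allow $m$ to grow and realize every finite sequence of numbers in $(0,1)$. For example, with $\exp(O(\log^2N))$ candidates we can have $W(n)=0.99$ at all odd primes up to $N$ and $W(n)=0.01$ at all odd composite numbers up to $N$.

## 2 Condorcet Winner: Formulation and Large Electorates

The candidates are $1,\dots,m$, with $m\ge3$. The letter $C$ denotes an absolute constant that may change from line to line. Let $W_i(n)$ be the probability that $i$ is the Condorcet winner, so that $W=\sum_iW_i$. Let $q_i$ be the probability that a voter ranks $i$ first.

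Fix $i$. For $j\ne i$, put $X_{vj}=1$ if voter $v$ prefers $i$ to $j$, and $X_{vj}=-1$ otherwise. The vectors $X_v=(X_{vj})_{j\ne i}$ are independent and identically distributed. Denote their mean by $\lambda=(\lambda_j)$, and write $\lambda_{ij}$ for $\lambda_j$ when $i$ varies. Put $S_t=X_1+\dots+X_t$. Then $W_i(n)$ is the probability that all coordinates of $S_n$ are positive.

Let $G$ be a centered normal vector with the covariance of $X_1$, which may be singular. Define
$$g_i(\tau)=P(G_j+\tau\lambda_j>0\text{ for all }j\ne i),\qquad \tau\ge0 .$$
The limit formula of [5] corresponds to $\tau\to\infty$. We need finite $\tau$, and an error bound that does not depend on the culture. A crude bound is enough.

**Lemma 1.** For every culture, $|W_i(n)-g_i(\sqrt n)|\le Cm^3n^{-1/8}$.

**Proof.** We use Lindeberg's replacement method. Put $\eta=n^{-1/8}$; we may assume $\eta\le1/4$. Fix a smooth nondecreasing $\varphi$ that is 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. The indicator of the positive orthant lies between
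$$h_-(x)=\prod_j\varphi(x_j/\eta)\quad\text{and}\quad h_+(x)=\prod_j\varphi(1+x_j/\eta),$$
whose third partial derivatives are bounded by $C\eta^{-3}$. Replace the $X_v$, one at a time, by independent normal vectors with the same mean and covariance. By Taylor's theorem, $Eh_\pm(S_n/\sqrt n)$ changes in total by at most $Cm^3\eta^{-3}n^{-1/2}=Cm^3\eta$.

The functions $h_+$ and $h_-$ agree unless some $|x_j|\le\eta$. It remains to check that $P(|G_j+\sqrt n\lambda_j|\le\eta)\le C\eta$. If $|\lambda_j|\le1/2$, this holds because $G_j$ has variance at least $3/4$. Otherwise $[-\eta,\eta]$ is at distance at least $1/4$ from the mean, and at that distance all normal densities are bounded by an absolute constant. ∎

**Lemma 2.**

(a) If $\tau<\tau'<\tau''$, then $g_i(\tau')\ge\min\{g_i(\tau),g_i(\tau'')\}$.

(b) Either $g_i$ is nondecreasing, or $g_i\le1/2$ everywhere.

(c) If $q_i\ge1/(2m)$, then $g_i(1)\ge c_m$, where $c_m>0$ depends only on $m$.

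**Proof.** (a) By Prékopa's theorem [11], if $K\subseteq\mathbb R^d\times\mathbb R$ is convex, the standard normal measure of $\{x:(x,\tau)\in K\}$ is log-concave in $\tau$. Since $G$ is a linear image of a standard normal vector, $g_i$ has this form.

(b) If every $\lambda_j$ is positive, $g_i$ is nondecreasing. If some $\lambda_j\le0$, then $g_i\le P(G_j>0)\le1/2$.

(c) The case $q_i=1$ is trivial. Otherwise, decompose the covariance of $X_1$ by conditioning on whether $i$ is ranked first. This lets us write
$$G_j=\sqrt{q_i/(1-q_i)}\,(1-\lambda_j)\,\xi+G'_j,$$
where $\xi$ is standard normal and $G'$ is an independent centered normal vector with variances at most 1. If $\xi\ge\sqrt{2m}$, then $G_j+\lambda_j\ge1+G'_j$ for all $j$. Šidák's inequality [13] states that $P(|G'_j|\le c\text{ for all }j)\ge\prod_jP(|G'_j|\le c)$ for any centered normal vector. So we may take $c_m=P(\xi\ge\sqrt{2m})\,P(|\xi|\le1/2)^m$. ∎

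By (a), each $g_i$ is unimodal. With (b), this shows that its total variation is at most 1. Hence, for all odd $n_0<\dots<n_k$,
$$\sum_{s=1}^k|W(n_s)-W(n_{s-1})|\le m+Ckm^4n_0^{-1/8}.\tag{1}$$

## 3 Condorcet Winner: Complete Swings

**Proposition 1.** Let $m\ge4$. Then $\mathrm{Sw}(m,\delta)\ge m-1$ for every $\delta<1$, and there is $\varepsilon_m>0$ such that equality holds for $1-\varepsilon_m\le\delta<1$. For three candidates, $\mathrm{Sw}(3,\delta)=1$ for all $\delta<1$ close enough to 1.

**Proof.** *Upper bound.* Suppose that a culture makes $k\ge1$ swings of size $1-\varepsilon$. The values $W(n_s)$ are then alternately at least $1-\varepsilon$ and at most $\varepsilon$. Since $W(1)=1$, we may assume that $n_0=1$: replace $n_0$ by 1 if $W(n_0)$ is high, and insert 1 before it otherwise. This does not decrease $k$.

Fix $\gamma>0$ with $\gamma<c_m$ and $(m+1)\gamma<1/2$. A candidate whom all voters rank first is a winner, so $W(n)\ge m^{-n}$. Thus $n_1\ge\log(1/\varepsilon)/\log m$. By Lemma 1, if $\varepsilon$ is small enough in terms of $m$, then
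$$\sum_ig_i(\sqrt{n_s})\le\gamma\ \text{ for odd }s,\qquad \sum_ig_i(\sqrt{n_s})\ge1-\gamma\ \text{ for even }s\ge2 .$$
Call $i$ *active* at $s$ if $g_i(\sqrt{n_s})>\gamma$. Nobody is active at an odd $s$. By Lemma 2(a), each candidate is therefore active at no more than one $s$. We count the active candidates.

- Every $q_i$ is below $1/2$, since otherwise $W(n_1)\ge1/2$. So at least two candidates have $q_i\ge1/(2m)$. By Lemma 2(c), both are active at $s=0$.
- Let $s$ be even with $2\le s<k$. If $i$ is active at $s$, then $g_i$ decreases later, so $g_i\le1/2$ by Lemma 2(b). Since $1/2+m\gamma<1-\gamma$, at least two candidates are active at $s$.
- If $k$ is even, at least one candidate is active at $k$.

For either parity of $k$ we have found $k+1$ distinct candidates. Hence $k\le m-1$.

*Construction.* Put $h=\lfloor m/2\rfloor\ge2$. Name the candidates $x_1,\dots,x_h,y_1,\dots,y_h$, with one more candidate $z$ if $m$ is odd. Let $\sigma$ be the rank order
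$$x_1\,x_2\cdots x_h\ (z)\ y_h\cdots y_2\,y_1,$$
and let $\bar\sigma$ be its reverse. Regard each as a tournament, where $u\to w$ means that $u$ beats $w$. In $m-1$ stages we impose the arcs of Table 1 on both tournaments, with the convention $x_{h+1}=x_1$. Because $h\ge2$, no pair of candidates is listed twice.

| Stage | Arcs imposed | Winner from $\sigma$ | Winner from $\bar\sigma$ |
|---|---|---|---|
| $2s-1$, for $1\le s\le h$ | $y_s\to x_s$ and $x_{s+1}\to y_s$ | none | none |
| $2s$, for $1\le s<h$ | $x_{s+1}\to x_r$ and $y_{s+1}\to y_r$ for all $r\le s$ | $x_{s+1}$ | $y_{s+1}$ |
| $2h$, if $m$ is odd | $z\to$ every other candidate | $z$ | $z$ |

*Table 1: The Condorcet winners after each stage.*

We verify the last two columns. After stage $2s-1$, each $x_r$ and $y_r$ with $r\le s$ loses along an imposed arc. Now let $r>s$. In the first tournament, $x_r$ and $z$ lose to $x_s$, and $y_r$ loses to $x_r$. In the second, $y_r$ and $z$ lose to $y_s$, and $x_r$ loses to $y_r$. So neither tournament has a winner.

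After stage $2s$ with $s<h$, no imposed arc points into $x_{s+1}$ or $y_{s+1}$. Imposed arcs lead from $x_{s+1}$ to everyone above it in $\sigma$, and from $y_{s+1}$ to everyone above it in $\bar\sigma$. So these are the winners. The last row is immediate.

We realize the stages with McGarvey's pairs of rank orders [7]. Let $K$ be a large odd integer. For each arc $u\to w$ of stage $r$, list the other candidates as $c_1,\dots,c_{m-2}$, and add probability $K^{-2r}$ to each of
$$u\,w\,c_1\cdots c_{m-2}\qquad\text{and}\qquad c_{m-2}\cdots c_1\,u\,w .$$
Divide the remaining probability equally between $\sigma$ and $\bar\sigma$. Then $\lambda_{uw}=2K^{-2r}$ for an arc of stage $r$, and $\lambda_{uw}=0$ for a pair not in the table.

Take $n_s=K^{4s+2}$ for $1\le s\le m-1$, and let $K\to\infty$. For an arc of stage $r$, the quantity $\sqrt{n_s}\lambda_{uw}=2K^{2(s-r)+1}$ tends to infinity if $r\le s$ and to zero if $r>s$. The culture tends to the equal mixture of $\sigma$ and $\bar\sigma$. By the central limit theorem for bounded triangular arrays, the centered margins divided by $\sqrt{n_s}$ converge jointly to $\xi$ times the vector of votes cast by $\sigma$, where $\xi$ is a single standard normal variable.

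So, with probability tending to 1, the majority tournament is one of the two tournaments obtained after stage $s$. Thus $W(n_s)\to0$ for odd $s$ and $W(n_s)\to1$ for even $s$. With $n_0=1$, this gives $m-1$ swings of any size less than 1.

*Three candidates.* The cyclic culture makes one swing. To exclude a second, take any sequence of cultures and odd sizes $n_1$ with $W(n_1)\to0$. Then $n_1\to\infty$. We show that $\sup_{n\ge n_1}W(n)\to0$.

There is no winner exactly when the margins of 1 over 2, 2 over 3, and 3 over 1 have the same sign. No rank order gives these three contests the same sign. So two of them, say the first two, receive opposite votes with probability at least $2/3$.

Suppose that $\sqrt{n_1}\lambda_{12}$ and $\sqrt{n_1}\lambda_{23}$ both stay bounded along a subsequence. Along a further subsequence the two normalized margins have a normal limit with unit variances and correlation at most $-1/3$. Their signs then differ with probability bounded away from zero, a contradiction.

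Hence one of the margins has the sign of its mean with probability tending to 1. All three then have that sign with probability tending to 1. By the monotonicity in Condorcet's jury theorem, the probability that a given margin has that sign does not decrease at larger odd $n$. This proves the claim. ∎

## 4 Condorcet Winner: Swings of Any Size

When $\delta$ is fixed and $m$ grows, inequality (1) says nothing about an initial range of electorates of length polynomial in $m$. In that range we estimate the increments directly.

A given contest is tied with probability $O(n^{-1/2})$, as shown in [5]. This bounds the variation of $W_i$ between $N$ and $2N$ only by $O(m\sqrt N)$. The next lemma replaces that bound by a logarithm. Its proof applies to any independent, identically distributed sign vectors.

**Lemma 3.** For every culture, every $i$ and every integer $N\ge2$,
$$\sum_{N<t\le2N,\ t\text{ even}}|W_i(t+1)-W_i(t-1)|\le C\log(mN).$$

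The first step below adds a voter to an even electorate or removes one from it, as in [4]. The second refines the familiar monotonicity of expected sample minima [6]. The third is a discrete counterpart of Nazarov's method [9] of moving outward from the faces of a polytope.

**Proof.** For any $t\ge1$, let $M_t=\min_jS_{tj}$ be the worst margin of $i$. Let $T_t$ be the set of rivals attaining it, and let $J_t$ be the least member of $T_t$. By parity, the margins outside $T_t$ are at least $M_t+2$. Define three symmetric functions of the first $t$ ballots:

- $a_t$ is the conditional probability that a new voter has sign $+1$ throughout $T_t$;
- $b_t$ is the fraction of the $t$ voters who have sign $-1$ throughout $T_t$;
- $\kappa_t$ is the fraction who have sign $-1$ at $J_t$ and sign $+1$ somewhere in $T_t$.

Then
$$b_t+\kappa_t=\tfrac12(1-M_t/t),\qquad a_t\le\tfrac12(1+\lambda_{J_t}).\tag{2}$$

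*Step 1: one increment.* Adding a voter raises $M_t$ by 1 with conditional probability $a_t$, and otherwise lowers it by 1. Removing a uniformly chosen voter raises it by 1 with conditional probability $b_t$, and otherwise lowers it by 1. So, for even $t$,
$$W_i(t+1)-W_i(t-1)=E[(a_t-b_t)\mathbf 1_{M_t=0}].$$
When $M_t=0$, (2) gives $0\le\kappa_t\le1/2$ and
$$a_t-b_t=2a_t\kappa_t+(a_t-\tfrac12)(1-2\kappa_t).$$
Writing $\lambda_j^+=\max(\lambda_j,0)$, we obtain
$$W_i(t+1)-W_i(t-1)\le E\big[(2a_t\kappa_t+\tfrac12\lambda_{J_t}^+)\mathbf 1_{M_t=0}\big].\tag{3}$$

*Step 2: the sum of the $\kappa_t$.* Removing a voter also gives, for every $t\ge2$,
$$EM_{t-1}=E[M_t+2b_t-1]=(1-1/t)EM_t-2E\kappa_t.$$
Equivalently,
$$\frac{2E\kappa_t}{t-1}=\frac{EM_t}{t}-\frac{EM_{t-1}}{t-1}.$$
Put $u=\lfloor N/2\rfloor$ and sum over $u<t\le2N$. Since $EM_{2N}/(2N)\le\min_j\lambda_j$, the sum is at most
$$E\max_j(\lambda_j-S_{uj}/u)\le\sqrt{2\log m/u},$$
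by the usual bound for a maximum of sub-Gaussian variables. Therefore
$$\sum_{u<t\le2N}E\kappa_t\le C\sqrt{N\log m}.\tag{4}$$

*Step 3: deleting voters.* We show that only a small part of (4), suitably weighted, can come from the level $M_t=0$. Let $H_t(r;j,j)$ be the event that $M_t=-r$ and $J_t=j$. For $l\ne j$, let $H_t(r;j,l)$ require in addition that $X_{1j}=-1$ and that $l$ is the least member of $T_t$ with $X_{1l}=1$. Disjointness and exchangeability give
$$\sum_{r\ge0}\sum_jP(H_t(r;j,j))\le1,\qquad \sum_{r\ge0}\sum_{j\ne l}P(H_t(r;j,l))\le E\kappa_t.\tag{5}$$

Put $\alpha_{jl}=P(X_{1j}=X_{1l}=1)$ and $L=\log(m^2N)$. We claim that, for $N<t\le2N$ and all $j,l$, equal or not,
$$\sqrt{\alpha_{jl}}\,P(H_t(0;j,l))\le e^{-L}+4e\sqrt{L/N}\sum_{0\le r\le t/4}P(H_{t-r}(r;j,l)).\tag{6}$$

We may assume $\alpha_{jl}>0$. Call a voter $v\in\{2,\dots,t\}$ *removable* if $X_{vj}=X_{vl}=1$. The number $A$ of removable voters is binomial with mean $\nu=(t-1)\alpha_{jl}$.

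Suppose that $H_t(0;j,l)$ holds, and delete any $r$ removable voters. The margins at $j$ and $l$ fall by exactly $r$, and no margin falls by more. The new set of worst rivals is thus a subset of $T_t$ that contains $j$ and $l$. Hence the remaining ballots satisfy $H_{t-r}(r;j,l)$. Summing over ordered choices of the deleted voters and using independence, we get
$$E\big[A(A-1)\cdots(A-r+1)\mathbf 1_{H_t(0;j,l)}\big]\le\nu^rP(H_{t-r}(r;j,l)).\tag{7}$$

Let $R=\frac14\sqrt{\nu/L}\le t/4$, and suppose $1\le r\le R$. Then $x=2\sqrt{L/\nu}$ satisfies $x\le1/2$ and $2xr\le1$. By Chernoff's bound, $A\ge\nu-\sqrt{2\nu L}$ except with probability at most $e^{-L}$. When this inequality holds, $A-r\ge\nu(1-x)$, so
$$A(A-1)\cdots(A-r+1)\ge\nu^r(1-x)^r\ge\nu^re^{-2xr}\ge\nu^r/e .$$
Now (7) gives
$$P(H_t(0;j,l))\le e^{-L}+eP(H_{t-r}(r;j,l)),$$
and this is trivial for $r=0$. Averaging over the more than $R$ integers in $[0,R]$ proves (6).

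*Step 4: summation.* Sum (6) over $N<t\le2N$. Each pair $(t-r,r)$ occurs at most once, and $u<t-r\le2N$.

On $H_t(0;j,l)$ we have $a_t\le\alpha_{jl}\le\sqrt{\alpha_{jl}}$. By exchangeability, followed by (6), (5) and (4),
$$\sum_tE[a_t\kappa_t\mathbf 1_{M_t=0}]=\sum_t\sum_{j\ne l}E[a_t\mathbf 1_{H_t(0;j,l)}]\le1+C\sqrt{L/N}\sqrt{N\log m}\le CL .$$

It remains to bound $\sum_t\sum_j\lambda_j^+P(H_t(0;j,j))$. If $\lambda_j>\sqrt{2L/N}$, Hoeffding's inequality gives $P(S_{tj}=0)\le e^{-L}$, so these $j$ contribute at most 1 in total. If $0<\lambda_j\le\sqrt{2L/N}$, then $\alpha_{jj}>1/2$. By (6) and (5), these $j$ contribute at most
$$C\sqrt{L/N}\,\big(1+N\sqrt{L/N}\big)\le CL.$$

By (3), the positive increments of $W_i$ in the given range add up to at most $CL$. The sum of all the increments telescopes and is at least $-1$. Their absolute values therefore add up to at most $2CL+1$. ∎

**Proposition 2.** For all $m\ge4$ and $0<\delta<1$,
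$$m-1\le\mathrm{Sw}(m,\delta)\le\frac{Cm}{\delta}\log^2\frac m\delta .$$

**Proof.** The lower bound is part of Proposition 1. Let $N_0\ge2$ be the least power of two for which the error term in (1) is at most $k\delta/2$ whenever $n_0\ge N_0$. Then $\log N_0\le C\log(m/\delta)$.

By (1), at most $2m/\delta$ swings have both ends above $N_0$. At most one swing crosses $N_0$. Finally, sum Lemma 3 over all candidates and over $N=2,4,\dots,N_0/2$. This shows that the total variation of $W$ below $N_0$ is at most $1+Cm\log N_0\log(mN_0)$. Dividing by $\delta$ bounds the number of remaining swings. ∎

## 5 Condorcet Winner: Prescribed Probabilities

We now let the number of candidates grow. The idea is to make the pairwise contests count the voters.

Let $A\subseteq\{1,\dots,B\}$ be an unknown set of odd size $n\le N$, where $N,B\ge3$. A *majority query* names a set $F$ and learns whether $|A\cap F|>n/2$.

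**Lemma 4.** The size $n$ can be determined with at most $C\log N\log B$ adaptive majority queries.

**Proof.** Binary search over initial intervals finds the median $x$ of $A$. There are $k=(n-1)/2$ elements of $A$ on each side of it.

Suppose that $F\subseteq[1,x)$ and $F'\subseteq(x,B]$ contain $f$ and $f'$ elements of $A$. The set $F\cup((x,B]\setminus F')$ contains $k+f-f'$ elements of $A$, so it holds a majority exactly when $f>f'$. With $x$ added, it does so exactly when $f\ge f'$. Two queries therefore compare any count on the left of $x$ with any count on the right.

Let $l_s$ and $r_s$ be the $s$-th smallest elements of $A$ in $[1,x)$ and in $(x,B]$. Comparisons with the empty set decide whether $k=0$, and otherwise find $l_1$ and $r_1$ by binary search.

Suppose that $l_s,r_s,l_{s'},r_{s'}$ are known. Comparing $(l_s,x)$ with $(x,r_{s'}]$ decides whether $s+s'\le k$. If so, $l_{s+s'}$ is the least $y$ for which $(l_s,y]$ has the same count as $(x,r_{s'}]$. Likewise, $r_{s+s'}$ is the least $y$ for which $(r_s,y]$ has the same count as $[1,l_{s'}]$. By binary search, this addition takes $O(\log B)$ queries.

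Repeated doubling finds the largest power of two not exceeding $k$. Adding the smaller powers greedily then finds $k$. This takes $O(\log N)$ additions. ∎

**Proposition 3.** Let $N\ge3$ be odd, let $0<\varepsilon<1/2$, and let $w_3,w_5,\dots,w_N\in[\varepsilon,1-\varepsilon]$. There is a culture on at most $\exp(C\log N\log(N/\varepsilon))$ candidates such that $W(n)=w_n$ for $n=3,5,\dots,N$.

**Proof.** Put $B=\lceil N^2/\varepsilon\rceil$. Represent the procedure of Lemma 4 as a binary tree of depth at most $C\log N\log B$. Label each leaf with the size that it reports, and give the label 1 to any leaf that no admissible set reaches. Place a block of $B$ candidates at every leaf. This gives the stated number of candidates.

Let $\theta_3,\dots,\theta_N\in[0,1]$ be parameters, and put $\theta_1=1$. A voter forms her rank order as follows.

1. She draws $U$ uniformly from $\{1,\dots,B\}$.
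2. At a node with query $F$, she ranks all candidates in the "yes" subtree above all those in the "no" subtree if $U\in F$, and below them otherwise. This orders the blocks, in the manner of Inada's group-separable preferences [2].
3. Inside a block with label $n$, she uses one of the $B$ cyclic shifts of a fixed order, independently of $U$. With probability $\theta_n$ she uses the fixed order itself, and otherwise she uses a uniformly chosen shift.

Take an odd number $n$ of voters with $3\le n\le N$, and follow the majority at each node from the root to a leaf. Every candidate in the block reached beats every candidate outside it, since such a contest is decided at the node where the two paths separate. So the election has a Condorcet winner exactly when this block has one.

The voters' values of $U$ are distinct except with probability at most $\binom n2/B\le\varepsilon/2$. When they are distinct, the block reached has label $n$.

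If $\theta_n=1$, the voters agree inside every such block, and hence $W(n)\ge1-\varepsilon$.

Suppose instead that $\theta_n=0$. A cyclic shift puts a candidate above its cyclic predecessor only when it puts that candidate first. A winner in the block therefore requires at least two voters to use the same shift. Given the values of $U$, this has probability at most $\varepsilon/2$. Hence $W(n)\le\varepsilon$.

Both bounds hold whatever the other parameters are. The Poincaré–Miranda theorem [8] states that continuous functions $f_1,\dots,f_d$ on $[0,1]^d$ have a common zero if each $f_j$ is nonpositive where the $j$-th coordinate is 0 and nonnegative where it is 1. Apply it to the polynomials $W(n)-w_n$ in $\theta_3,\dots,\theta_N$. ∎

Some growth in the number of candidates is necessary. If the $w_n$ alternate between $1/4$ and $3/4$, Lemma 3 gives $N\le Cm\log(mN)$. So $m$ must be at least a constant times $N/\log N$.

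## 6 Conclusion

We have studied the probability of a Condorcet winner for a fixed culture as the number of independent voters runs through the odd integers. With $m\ge4$ candidates, the largest number of swings of size sufficiently close to 1 is exactly $m-1$. With three candidates it is one. For any fixed size and $m\ge4$, the largest number lies between $m-1$ and $O(m\log^2m)$. With enough candidates, every finite sequence of values in $(0,1)$ occurs.

Two gaps remain. We do not know whether the logarithmic factor in Proposition 2 can be removed; by (1), it could only come from electorates of size polynomial in $m/\delta$. We also do not know whether polynomially many candidates suffice in Proposition 3.
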